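# Online Frank–Wolfe Against Itself: Optimal Projection-Free Learning in Games

Claude

*Autonomous unpublished manuscript*

## Abstract

With one linear optimization call per round, the best dimension-free regret against an adversary is of order $T^{3/4}$. This paper asks what online Frank–Wolfe schemes can achieve when they play against one another. We work with the fixed-coefficient schemes of Weibel, Gaillard, Koolen and Taylor, and show that (i) one such scheme gives every player regret $O(\sqrt T)$ in every smooth convex game, with no logarithmic factor, and (ii) another makes the profile played in each round $t$ an $O(t^{-1/2})$-Nash equilibrium of every smooth monotone game. Both rates are optimal, already in bilinear zero-sum games. We then (iii) combine the two schemes, without communication between players, into one anytime learner that has both guarantees and keeps regret $O(T^{3/4})$ against an adversary. The bounds are dimension-free and hold on arbitrary compact convex sets.

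## 1 INTRODUCTION

An online learner plays $x_t$ in a convex set, observes the gradient $g_t$ of a convex loss at $x_t$, and aims for small regret. Online Frank–Wolfe (OFW) does this with one linear optimization call per round and regret $O(T^{3/4})$ (Hazan and Kale, 2012). Weibel et al. (2026a) embedded OFW in a large class of fixed-coefficient schemes and optimized over that class numerically. They conjectured that no member improves the exponent, and this has since been proved (Sinha, 2026; Weibel et al., 2026b; Aggarwal, 2026).

That conclusion concerns losses chosen by an adversary. When learners are used to find equilibria, their losses come from other learners, and projection-based methods are known to profit greatly from this. We therefore ask:

> *How small can the regret of these schemes be when they face copies of themselves, and how fast can their play approach an equilibrium?*

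**Assumptions and problem setup.** Player $i\in\{1,\dots,n\}$ has a compact convex set $\mathcal K^i$ of diameter $D_i$. The product $\mathcal K=\prod_i\mathcal K^i$ has diameter at most $D$, so that $\sum_iD_i^2\le D^2$. The loss $f^i$ of player $i$ is convex and differentiable in her own variable. We assume that
$$F(x)=(F^i(x))_i=(\nabla_{x^i}f^i(x))_i$$
is $M$-Lipschitz on $\mathcal K$ and that $\|F^i\|\le L$ on $\mathcal K$. All norms are Euclidean. The game is *monotone* if $\langle F(x)-F(x'),x-x'\rangle\ge0$ on $\mathcal K$. Convex–concave zero-sum games are examples.

In round $t$ the profile $x_t$ is played, and player $i$ observes only $g_t^i=F^i(x_t)$. We measure performance by
$$R_T^i=\max_{u\in\mathcal K^i}\sum_{t=1}^T\langle g_t^i,x_t^i-u\rangle,\qquad \mathrm{gap}^i(x)=\max_{u\in\mathcal K^i}\langle F^i(x),x^i-u\rangle\ge0,$$
and by $\mathrm{gap}=\sum_i\mathrm{gap}^i$. By convexity, $R^i_T$ bounds the regret of player $i$. Likewise, the Frank–Wolfe gap $\mathrm{gap}(x)$ bounds the sum of the players' gains from unilateral deviations.

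**Related work.** With projections or proximal steps, self-play regret can be much smaller than adversarial regret (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015). Farina et al. (2022a) obtain logarithmic regret in general convex games. Their bound depends on the dimension, and their linear-oracle implementation makes polynomially many calls per round. In monotone games, Cai and Zheng (2023) obtain a last-iterate rate of $1/t$ with projections.

With linear oracles, $O(\varepsilon^{-2})$ calls suffice for an *averaged* output to have weak gap $\max_u\langle F(u),x-u\rangle\le\varepsilon$ in several classes of monotone problems (He and Harchaoui, 2015; Juditsky and Nemirovski, 2016). The generic conversion from the weak gap to the Frank–Wolfe gap loses a square root, which gives $O(\varepsilon^{-4})$ calls. Saddle-point problems are treated by Gidel et al. (2017), Giang-Tran et al. (2026), and Giang-Tran and Shafiee (2026). For the iterates of plain Frank–Wolfe on monotone problems, Hough (2026) proves convergence and Harks (2026) obtains rates on polytopes.

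We know of no earlier $t^{-1/2}$ last-iterate bound for nonlinear monotone games on general sets with one call per round. Nor do we know of a dimension-free $O(\sqrt T)$ regret bound for general-sum games with that budget. The earlier ideas used in our constructions are credited in Sections 3.2, 4.2 and 5.

**Algorithmic setup.** A scheme in the class of Weibel et al. (2026a) responds to $g_t$ with
$$\begin{aligned}\mathrm{dir}_t&=\sum_{s\le t}\eta_{t,s}\,g_s+\sum_{s<t}\beta_{t,s}(v_s-x_1),\\ v_t&\in\arg\min_{v\in\mathcal K}\langle\mathrm{dir}_t,v\rangle,\\ x_{t+1}&=x_1+\sum_{s\le t}\gamma_{t+1,s}(v_s-x_1).\end{aligned}\tag{1}$$
The coefficients are fixed in advance, with $\gamma_{t,s}\ge0$ and $\sum_s\gamma_{t,s}\le1$. The points $v_t$ are called *atoms*.

All three lines split across players. Running (1) on $\mathcal K$ is thus the same as each player running it on her own set with her own gradients. We drop the superscript $i$ whenever possible.

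**Contributions.** The table gives the optimal dimension-free rates with one call per round. The upper bounds in its last two rows are new.

| Opponents | Quantity | Rate | Upper bound |
|---|---|---|---|
| arbitrary | regret | $T^{3/4}$ | Hazan and Kale (2012) |
| same learner, any smooth convex game | regret | $T^{1/2}$ | Theorem 4.1 |
| same learner, smooth monotone game | $\mathrm{gap}(x_t)$ | $t^{-1/2}$ | Theorem 3.1 |

Both new algorithms have the form (1), store a constant number of vectors, and need only $M$ as a parameter. Theorem 5.1 attains all three rows with a single learner. The matching lower bounds for the last two rows follow from an example of Lan (2013). Absolute constants have not been optimized.

## 2 INEXACT REGULARIZED LEADERS AND A LOWER BOUND

### 2.1 A common subroutine and a common clock

Let $\psi(x)=\frac12\|x-x_1\|^2$. For $\rho>0$, a vector $p$ and a point $x\in\mathcal K$, define
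$$e_\rho(p;x)=\max_{u\in\mathcal K}\big\{\langle p,x-u\rangle+\rho\psi(x)-\rho\psi(u)\big\}.$$
This is the suboptimality of $x$ for $\langle p,\cdot\rangle+\rho\psi$. It is convex in $p$, and it is a sum of nonnegative terms, one per player. We use the same notation for a single player or a group of players.

The subroutine $\mathrm{FW}(p,\rho,m)$ starts from $w=x_1$. For $s=1,\dots,m$ it performs
$$v\in\arg\min_{v'\in\mathcal K}\langle p+\rho(w-x_1),v'\rangle,\qquad w\leftarrow w+\tfrac2{s+1}(v-w).$$
It returns the final $w$, which is a convex combination of its $m$ atoms.

**Lemma 2.1.** *For any group of players, all feasible $x,x'$ and all vectors $p,p'$:*

*(a)* $e_\rho(p;\mathrm{FW}(p,\rho,m))\le 2\rho D^2/(m+1)$;

*(b)* $\|x-x'\|\le\sqrt{2/\rho}\,\big(\sqrt{e_\rho(p;x)}+\sqrt{e_\rho(p;x')}\big)$;

*(c)* $\sqrt{e_\rho(p';x)}\le\sqrt{e_\rho(p;x)}+\|p'-p\|/\sqrt{2\rho}$.

These facts are standard, and Appendix A.1 proves them for completeness.

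Time is divided into *phases*. Phase $k\ge1$ has $N_k=2^{J_k}$ rounds, where $J_k=\lfloor\log_2k\rfloor+1$. Hence
$$k+1\le N_k\le2k,\qquad N_k\le N_{k+1}\le2N_k.$$
Summing the first pair of inequalities shows that a round $T$ in phase $k$ satisfies
$$k(k+1)/2\le T\le k(k+1),\qquad\text{so}\quad k\le\sqrt{2T}.\tag{2}$$

### 2.2 The rates to aim for

A *hull learner* makes one oracle call per round and plays in the convex hull of $x_1$ and its past atoms. Every scheme (1) is a hull learner. So is every deterministic one-call learner that must be feasible on all sets consistent with its oracle answers (Sinha, 2026, Lemma 1). The next statement is the sparsity argument of Lan (2013), written as a game.

**Proposition 2.2.** *For all $T,M,D$, there is a two-player bilinear zero-sum game, with $L=MD/2$, in which any hull learners satisfy*
$$R_T^1+R_T^2\ge\tfrac16MD^2\sqrt T,\qquad \mathrm{gap}(x_t)\ge\frac{MD^2}{6\sqrt t}\quad\text{for all }t\le T.$$
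*This holds even if they randomize, communicate and know the game.*

*Proof.* Let $d=400T$, $a=D/2$ and $b=D/\sqrt8$. Player 1 chooses $\xi$ in $a$ times the probability simplex of $\mathbb R^d$. She starts at a vertex, and her oracle returns vertices. Player 2 chooses $\zeta$ in the centered ball of radius $b$. Put $f^1=-f^2=M\langle\xi,\zeta\rangle$.

The assumptions hold, since $F=M(\zeta,-\xi)$ and $2a^2+4b^2=D^2$. Moreover,
$$\mathrm{gap}(\xi,\zeta)=M\big(b\|\xi\|-a\min_j\zeta_j\big)\ge Mb\big(\|\xi\|-a/\sqrt d\big).$$
If $\xi$ has at most $t\le T$ nonzero coordinates, then $\|\xi\|\ge a/\sqrt t$. The gap is then at least $\frac{19}{20}Mab/\sqrt t\ge MD^2/(6\sqrt t)$.

This applies to $x_t$. With $t=T$ it also applies to the average $\bar x$ of $x_1,\dots,x_T$, and bilinearity gives $R^1_T+R^2_T=T\,\mathrm{gap}(\bar x)$. ∎

## 3 TUNING AND LAST-ITERATE BOUND FOR MONOTONE GAMES

### 3.1 The algorithm and its potential

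Set
$$\tau_k=\frac2{k+1},\qquad A_k=\frac{k(k+1)}2,\qquad\rho_k=3M(k+1).$$

> **Algorithm 1.** Set $\bar x_0=w_0=x_1$. In phase $k=1,2,\dots$:
> 1. Play $z_k=(1-\tau_k)\bar x_{k-1}+\tau_kw_{k-1}$ in every round. Let $h_k$ be the gradient observed in the first round.
> 2. With the calls of the first $N_k-1$ rounds, compute $w_k=\mathrm{FW}(A_kh_k,\rho_k,N_k-1)$.
> 3. Set $\bar x_k=(1-\tau_k)\bar x_{k-1}+\tau_kw_k$.

The last call of each phase is left unused until Section 5.

**Theorem 3.1.** *If all players run Algorithm 1 in a monotone game, then $\mathrm{gap}(z_k)\le62MD^2/k$ for every $k\ge2$. Consequently,*
$$\mathrm{gap}(x_t)\le\frac{76\,MD^2}{\sqrt t}\qquad\text{for every }t\ge3.$$

The proof uses a potential evaluated at $\bar x_k$, where the algorithm never needs a gradient. For $k\ge0$ let
$$P_k=A_kF(\bar x_k),\qquad \Phi_k=\max_{u\in\mathcal K}\big\{\langle P_k,\bar x_k-u\rangle-\rho_k\psi(u)\big\},\qquad E_k=e_{\rho_k}(P_k;w_k).$$

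**Lemma 3.2.** *Under the assumptions of Theorem 3.1, the potential $\phi_k=\Phi_k+E_k$ satisfies $\phi_0=0$ and*
$$\phi_k-\phi_{k-1}\le24MD^2\qquad\text{for every }k\ge1.$$

The lemma is proved in Appendix A.2.

*Proof of Theorem 3.1.* Fix $k\ge1$. For every $u\in\mathcal K$, the definitions of $\Phi_k$ and $E_k$ give
$$\langle P_k,\bar x_k-u\rangle\le\Phi_k+\tfrac12\rho_kD^2,\qquad\langle P_k,w_k-u\rangle\le E_k+\tfrac12\rho_kD^2.$$
Both right-hand sides are nonnegative, as one sees by taking $u=\bar x_k$ and $u=w_k$ respectively. Since $z_{k+1}$ is a convex combination of $\bar x_k$ and $w_k$,
$$\langle P_k,z_{k+1}-u\rangle\le\phi_k+\rho_kD^2\le MD^2\big(24k+3(k+1)\big).$$
We also have $\|F(z_{k+1})-F(\bar x_k)\|\le M\tau_{k+1}D$. Dividing the last display by $A_k$ therefore yields
$$\mathrm{gap}(z_{k+1})\le MD^2\Big(\frac{48}{k+1}+\frac6k+\frac2{k+2}\Big)\le\frac{62MD^2}{k+1}.$$
A round $t\ge3$ lies in a phase $k\ge2$, and (2) gives $t\le\frac32k^2$. The second claim follows because $62\sqrt{3/2}<76$. ∎

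**Remark 3.3.** The proof applies to any monotone $M$-Lipschitz operator on $\mathcal K$, whether or not it comes from a game. It gives Frank–Wolfe gap $\varepsilon$ after $O(MD^2/\varepsilon)$ operator evaluations, all at feasible points, and $O((MD^2/\varepsilon)^2)$ oracle calls.

### 3.2 Where the potential comes from

The quantity $\Phi_k$ is modeled on the Lyapunov function of perturbed best-response dynamics (Hofbauer and Sandholm, 2009). The three sequences $z_k,w_k,\bar x_k$ follow the pattern of conditional gradient sliding (Lan and Zhou, 2016), except that the regularizer stays centered at $x_1$. Playing running averages appears in Cutkosky (2019) and, for games with linear utilities, in Cai et al. (2025). The term $E_k$ plays the role of the distance to the regularized leader in the potential of Weibel et al. (2026a).

The main difficulty is that $k$ Frank–Wolfe steps locate the exact regularized response only to within distance $k^{-1/2}$. An analysis that paid for this distance at first order would give the rate $t^{-1/4}$. Lemma 3.2 applies monotonicity along the segment towards the *computed* point $w_k$. The inexactness then enters only through function values, which are of second order in that distance.

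## 4 TUNING AND REGRET BOUND FOR GENERAL GAMES

### 4.1 The algorithm and its potential

We now drop monotonicity. In phase $k$, each player mostly plays an *incumbent* $y_k$, while her oracle calls prepare the next incumbent.

Number the rounds of the phase $1,\dots,N_k$. The rounds $2^j$ with $1\le j<J_k$ are *probes*, in which she plays her current candidate instead. The other $n_k=N_k-J_k+1$ rounds are *main rounds*.

> **Algorithm 2.** Set $y_1=x_1$ and $S=0$. In phase $k=1,2,\dots$:
> 1. Play $y_k$ in every main round. Let $h_{k,0}$ be the gradient observed in round 1. Set $S\leftarrow S+n_kh_{k,0}$, and then $H_{k+1}=S/N_{k+1}$.
> 2. For $j=0,\dots,J_k-1$, use the calls of rounds $2^j,\dots,2^{j+1}-1$ to compute
> $$w_{k,j+1}=\mathrm{FW}(H_{k+1}+h_{k,j},\,4M,\,2^j).$$
> If $j+1<J_k$, play $w_{k,j+1}$ in round $2^{j+1}$, observe its gradient $h_{k,j+1}$, and set $S\leftarrow S+h_{k,j+1}$.
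> 3. Set $y_{k+1}=w_{k,J_k}$.

The vector $H_{k+1}$ stays fixed during step 2. The last call of the phase is again unused.

**Theorem 4.1.** *If all players run Algorithm 2, then for every $T\ge1$,*
$$\sum_{i=1}^n\max\{R_T^i,0\}\le2\,\mathrm{gap}(x_1)+278\,MD^2\sqrt T.$$

For the analysis we regroup the rounds. *Epoch* $\mathcal E_k$ consists of the probes of phase $k-1$ and the main rounds of phase $k$, so that $|\mathcal E_k|\le N_k$. Write $e=e_{4M}$, and define the *error* of a round $t\in\mathcal E_k$ by
$$r_t=e(H_k+g_t;x_t).$$
This measures how far $x_t$ is from being a regularized leader for its own gradient.

The next two lemmas are stated in the generality needed in Section 5. In particular, a player may start Algorithm 2 in a later phase $k_0$, with $S=0$ and any feasible $y_{k_0}$. In that case $H_{k_0}=0$, and her first epoch consists of the main rounds of phase $k_0$. The regularizer remains centered at $x_1$.

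**Lemma 4.2.** *Suppose that player $i$ runs Algorithm 2 from phase $k_0$, and that within each phase she observes the same gradient in all main rounds. Let $T$ lie in phase $k\ge k_0$. Then, for every $u\in\mathcal K^i$,*
$$\sum_t\langle g^i_t,x^i_t-u\rangle\le2MD_i^2N_{k+1}+\sum_tr_t^i,$$
*where both sums run from the start of phase $k_0$ to round $T$.*

**Lemma 4.3.** *Suppose that during phase $k$ the players in a group $I$ run Algorithm 2, while the others keep fixed strategies. Let $F_I(w)$ be the gradient of the group when it plays $w$ against those strategies. Then, summed over the group,*
$$e\big(H_{k+1}+F_I(w_{k,j});w_{k,j}\big)\le64MD^2\,2^{-j}\qquad(1\le j\le J_k).$$

The lemmas are proved in Appendices A.3 and A.4.

*Proof of Theorem 4.1.* All main rounds of a phase have the same profile, so Lemma 4.2 applies with $k_0=1$.

Phase 1 consists of two main rounds, each with error at most $\mathrm{gap}(x_1)$. Consider a phase $s\ge2$. By Lemma 4.3, its probes have total error at most $64MD^2$. The same lemma, applied to phase $s-1$ with $j=J_{s-1}$, bounds the total error of its main rounds by
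$$N_s\cdot64MD^2/N_{s-1}\le128MD^2.$$
The bound in Lemma 4.2 is nonnegative for each player. Summing over players, for $T$ in phase $k$,
$$\sum_i\max\{R^i_T,0\}\le2\,\mathrm{gap}(x_1)+MD^2\big(4(k+1)+192(k-1)\big).$$
The last bracket is at most $196k\le278\sqrt T$, by (2). ∎

### 4.2 Why there is no logarithm

Step 2 is an inexact version of the fixed-point iteration behind the conceptual prox method (Nemirovski, 2004) and clairvoyant learning (Piliouras et al., 2022; Farina et al., 2022b). Clairvoyant learning controls the regret along the subsequence of converged iterates. Here every round counts, and reaching error $2^{-j}$ takes about $2^j$ rounds of oracle calls.

If the players always played their latest candidate, each accuracy level would add a constant to the error bound of a phase, and the total would be logarithmic. Algorithm 2 plays each unfinished candidate only once, so these errors form a geometric series. The waiting time is spent on the incumbent. Its gradient is constant through the phase and can therefore be added to $S$ in advance.

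## 5 ONE LEARNER FOR ALL THREE REGIMES

Monitoring one's regret and falling back on a safe method is a familiar device (Syrgkanis et al., 2015). There is an additional difficulty here. The players cannot agree on when to abandon Algorithm 1, so some may run it while others run Algorithm 2. This is harmless, because Algorithm 1 stays still within a phase and moves little between phases.

The safe method is the anytime OFW of Weibel et al. (2026a, Theorem 3.3). For convex $L$-Lipschitz losses on a set of diameter at most $D$, it makes one call per round and has regret at most $5\cdot3^{-3/4}LDT^{3/4}$ for every $T$.

> **Algorithm 3** (for player $i$, given $L,D,M$). Start in mode 1. In modes 1 and 2, use the spare call in the last round $t$ of phase $k$ to query $\sum_{s\le t}g_s^i$, which gives $R_t^i$ exactly.
> - **Mode 1.** Run Algorithm 1. If $R^i_t>2LD+124MD^2k$, enter mode 2 in phase $k+1$, with $y_{k+1}=z_{k+1}$ and $S=0$.
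> - **Mode 2.** Run Algorithm 2. If $R^i_t>2LD+268MD^2k$, enter mode 3.
> - **Mode 3.** Start anytime OFW afresh on the linearized losses, and run it from then on.

**Theorem 5.1.** *Algorithm 3 makes one oracle call per round and has the following guarantees.*

*(i) If all players use it in a monotone game, then $\mathrm{gap}(x_t)\le76MD^2/\sqrt t$ for all $t\ge3$.*

*(ii) If all players use it in any game satisfying the assumptions of Section 1, then for all $i$ and $T$,*
$$R^i_T\le2LD+380MD^2\sqrt T.$$

*(iii) Against arbitrary gradients of norm at most $L$, for all $T$,*
$$R_T^i\le5\cdot3^{-3/4}LDT^{3/4}+(380MD^2+6LD)\sqrt T+2LD.$$

*Proof.* (i) Suppose that everyone is in mode 1 through phase $k$. By Theorem 3.1, each regret at the end of that phase is at most
$$2LD+\sum_{s=2}^kN_s\frac{62MD^2}s\le2LD+124MD^2k.$$
By induction nobody leaves mode 1, and Theorem 3.1 applies.

(ii) We show by induction on $k$ that
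$$R_T^i\le2LD+268MD^2k\qquad\text{for all $i$ and all $T$ in phase }k.\tag{3}$$
By (2), this gives the claim. The induction hypothesis ensures that nobody is in mode 3 during phases $1,\dots,k$. The case $k=1$ is immediate, and nobody leaves mode 1 at the end of phase 1.

*Rounds in mode 1.* Each atom $v$ that Algorithm 1 computes for player $i$ in phase $s$ minimizes $\langle h_s^i+\frac{6M}s(w-x_1^i),\cdot\rangle$ for some $w\in\mathcal K^i$. Hence $\langle h^i_s,v-u\rangle\le6MD^2$ for all $u\in\mathcal K^i$. By the Lipschitz property, $\langle F^i(x),v-u\rangle\le7MD^2$ for every profile $x$. For $s\ge2$, the point $z_s^i$ is a convex combination of such atoms, so
$$\mathrm{gap}^i(x)\le7MD^2\qquad\text{whenever }x^i=z_s^i,\ s\ge2.\tag{4}$$
A player who is in mode 1 in phase $s\ge2$ passed the preceding test. Throughout that phase, her regret is therefore at most
$$2LD+124MD^2(s-1)+7MD^2N_s\le2LD+138MD^2s.\tag{5}$$
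This proves (3) for players still in mode 1.

*Rounds in mode 2.* Suppose that player $i$ entered mode 2 in phase $k_0\le k$. All main rounds of a phase still have the same profile, so Lemma 4.2 applies. It remains to bound her errors.

In her first epoch $H_{k_0}=0$, so (4) gives $r_t^i\le7MD^2+2MD^2$. These rounds contribute at most $18MD^2k_0$. The probes of each phase contribute at most $64MD^2$, by Lemma 4.3.

Now consider the main rounds of a phase $s+1$ with $k_0\le s<k$. Let $I$ be the group that was in mode 2 during phase $s$. This group now plays $w_{s,J_s}$. Every other player has moved from $z_s$ to $z_{s+1}$, whether or not she has just changed mode. Jointly over those players,
$$\|z_{s+1}-z_s\|\le\|z_{s+1}-\bar x_s\|+\|\bar x_s-z_s\|\le(\tau_{s+1}+\tau_s)D\le8D/N_s.$$
Lemmas 4.3 and 2.1(c), applied to $I$, give
$$\sqrt{r_t^i}\le\sqrt{\frac{64MD^2}{N_s}}+\frac{8MD/N_s}{\sqrt{8M}}\le10\sqrt{\frac{MD^2}{N_s}}.$$
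Since $N_{s+1}\le2N_s$, these main rounds contribute at most $200MD^2$.

Adding the bound of Lemma 4.2 to (5), taken at $s=k_0-1$, we obtain
$$\frac{R_T^i-2LD}{MD^2}\le138(k_0-1)+4(k+1)+18k_0+64(k-k_0+1)+200(k-k_0).$$
The right-hand side equals $268k-108k_0-70$, which proves (3).

(iii) Let $t\le T$ be the last round played in mode 1 or 2, and let $k$ be its phase. Two failed tests lead to mode 3. So either $k\le2$, or the player passed the test at the end of phase $k-2$ or phase $k-1$. Each round adds at most $LD$ to the regret. In all cases,
$$R_t^i\le2LD+268MD^2k+4LDk.$$
Use $k\le\sqrt{2T}$, and add the anytime OFW bound for the remaining rounds. ∎

## 6 CONCLUSION

The class (1) cannot improve on $T^{3/4}$ against an adversary, but it contains schemes with the optimal rates for self-play. These rates are $\sqrt T$ for individual regret in smooth convex games, and $t^{-1/2}$ for the played profile in smooth monotone games. One learner, switching on its own observations, attains all three rates.

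Three questions remain open.

1. What are the sharp constants, and can performance estimation identify them?
2. Can a single fixed-coefficient scheme, with no tests, attain all three rates?
3. With $r$ calls per round, the argument of Proposition 2.2 gives regret $\Omega(\sqrt{T/r})$. Is this attainable in general-sum games when $r$ grows with $T$?

## A Omitted proofs

### A.1 Proof of Lemma 2.1

Let $q=\langle p,\cdot\rangle+\rho\psi$, and let $y$ be its minimizer over the feasible set.

(a) Let $\epsilon_s$ be the suboptimality after step $s$. By convexity, the atom of step $s$ satisfies $\langle\nabla q(w),v-w\rangle\le-\epsilon_{s-1}$. Expanding the quadratic $q$ gives
$$\epsilon_s\le\frac{s-1}{s+1}\,\epsilon_{s-1}+\frac{2\rho D^2}{(s+1)^2}.$$
Thus $s(s+1)\epsilon_s\le(s-1)s\,\epsilon_{s-1}+2\rho D^2$. Sum over $s\le m$.

(b) Strong convexity gives $e_\rho(p;x)\ge\frac\rho2\|x-y\|^2$, and likewise for $x'$. Apply the triangle inequality.

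(c) Write $\Delta=\|p'-p\|$ and $\epsilon=e_\rho(p;x)$. For every feasible $u$,
$$\begin{aligned}q(x)-q(u)+\langle p'-p,x-u\rangle&\le\epsilon-\tfrac\rho2\|u-y\|^2+\Delta\|x-y\|+\Delta\|u-y\|\\&\le\epsilon+\Delta\sqrt{2\epsilon/\rho}+\Delta^2/(2\rho).\end{aligned}$$
The last expression is $(\sqrt\epsilon+\Delta/\sqrt{2\rho})^2$. Maximize over $u$. ∎

### A.2 Proof of Lemma 3.2

Since $P_0=0$ and $w_0=x_1$, we have $\Phi_0=E_0=0$. Fix $k\ge1$ and put
$$B_k=e_{\rho_{k-1}}(P_{k-1};w_k).$$

*Monotonicity.* The update of $\bar x_k$ gives
$$A_k(\bar x_k-w_k)=A_{k-1}(\bar x_{k-1}-w_k),\qquad\bar x_{k-1}-\bar x_k=\tau_k(\bar x_{k-1}-w_k).$$
Monotonicity between $\bar x_{k-1}$ and $\bar x_k$ therefore implies
$$\langle P_k,\bar x_k-w_k\rangle=A_{k-1}\langle F(\bar x_k),\bar x_{k-1}-w_k\rangle\le\langle P_{k-1},\bar x_{k-1}-w_k\rangle.$$
By definition,
$$\begin{aligned}\Phi_k&=\langle P_k,\bar x_k-w_k\rangle-\rho_k\psi(w_k)+E_k,\\ \Phi_{k-1}&=\langle P_{k-1},\bar x_{k-1}-w_k\rangle-\rho_{k-1}\psi(w_k)+B_k.\end{aligned}$$
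As $\rho_k\ge\rho_{k-1}$, it follows that
$$\Phi_k\le\Phi_{k-1}+E_k-B_k.\tag{6}$$

*Inexactness.* By Lemma 2.1(a),
$$e_{\rho_k}(A_kF(z_k);w_k)\le2\rho_kD^2/N_k\le\delta:=6MD^2.$$
Since $\bar x_k-z_k=\tau_k(w_k-w_{k-1})$ and $A_k\tau_k=k$,
$$\|P_k-A_kF(z_k)\|\le Mk\|w_k-w_{k-1}\|\le Mk\sqrt{2/\rho_{k-1}}\,\big(\sqrt{B_k}+\sqrt{E_{k-1}}\big),$$
where the last step is Lemma 2.1(b). We have $Mk/\sqrt{\rho_k\rho_{k-1}}\le\frac13$, so Lemma 2.1(c) gives
$$\sqrt{E_k}\le\sqrt\delta+\tfrac13\sqrt{B_k}+\tfrac13\sqrt{E_{k-1}}.$$
By Cauchy–Schwarz and $\frac14+\frac19+\frac19\le\frac12$,
$$2E_k\le4\delta+B_k+E_{k-1}.\tag{7}$$

Combining (6) and (7) yields $\Phi_k+E_k\le\Phi_{k-1}+E_{k-1}+4\delta$. ∎

### A.3 Proof of Lemma 4.2

Fix the player and $u$. Let $G_s$ be the sum of her gradients over the complete epochs $\mathcal E_{k_0},\dots,\mathcal E_s$, with $G_{k_0-1}=0$. If some main rounds of phase $k$ come after $T$, assign them the gradient of its first main round. Since the gradient is constant over the main rounds of a phase, step 1 of Algorithm 2 gives $H_s=G_{s-1}/N_s$.

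Define the potential
$$\chi_s=N_s\,e(H_s;u)=\max_{x\in\mathcal K^i}\big\{\langle G_{s-1},u-x\rangle+4MN_s(\psi(u)-\psi(x))\big\}\ge0.$$
Then $\chi_{k_0}=4MN_{k_0}\psi(u)$. Since $\psi\ge0$, we also have
$$\chi_{s+1}\le N_s\,e(G_s/N_s;u)+b_s,\qquad b_s:=4M(N_{s+1}-N_s)\psi(u)\ge0.\tag{8}$$

*One round.* For $t\in\mathcal E_s$, let $c_t=e(H_s;u)-e(H_s+g_t;u)$. The definition of $e$ gives
$$\langle g_t,x_t-u\rangle=r_t-e(H_s;x_t)+c_t\le r_t+c_t.$$
It therefore suffices to show that the $c_t$ of the rounds played sum to at most $4MN_{k+1}\psi(u)$.

*One epoch.* Let $\mathcal E\subseteq\mathcal E_s$. Apply convexity of $e(\cdot\,;u)$, with weight $1/N_s$ on each $H_s+g_t$ for $t\in\mathcal E$, and the remaining weight $1-|\mathcal E|/N_s\ge0$ on $H_s$. This gives
$$\sum_{t\in\mathcal E}c_t\le\chi_s-N_s\,e\Big(H_s+\frac1{N_s}\sum_{t\in\mathcal E}g_t;\,u\Big)\le\chi_s.\tag{9}$$
For the whole epoch, the first inequality in (9), together with (8), gives
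$$\sum_{t\in\mathcal E_s}c_t\le\chi_s-\chi_{s+1}+b_s.\tag{10}$$

*The last phase.* By round $T$, all epochs before $\mathcal E_k$ are complete, and so are the probes of $\mathcal E_k$. Suppose that $m$ main rounds and $p$ probes of phase $k$ have been played. Every probe immediately follows a main round, so $p\le m$.

The sum of $c_t$ over the played part of $\mathcal E_k$ is an affine function of $m$. It is bounded by (9) at $m=0$ and by (10) at $m=n_k$. Hence it is at most
$$\chi_k+b_k-\frac m{n_k}\chi_{k+1}.$$
The $p$ probes belong to $\mathcal E_{k+1}$, and each has $c_t\le\chi_{k+1}/N_{k+1}$. The negative term absorbs them, because $p/N_{k+1}\le m/n_k$.

Adding (10) for the earlier epochs, the total is at most
$$\chi_{k_0}+\sum_{s=k_0}^kb_s=4MN_{k+1}\psi(u)\le2MD_i^2N_{k+1}.\qquad∎$$

### A.4 Proof of Lemma 4.3

Write $w_0=y_k$ and $w_j=w_{k,j}$, so that $h_{k,j}=F_I(w_j)$ for $0\le j<J_k$. The map $F_I$ is $M$-Lipschitz. Put
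$$\epsilon_j=e(H_{k+1}+F_I(w_j);w_j),\qquad\delta_j=8MD^2\,2^{-j}.$$
Lemma 2.1(a) gives $e(H_{k+1}+F_I(w_j);w_{j+1})\le\delta_j$. By Lemma 2.1(c),
$$\sqrt{\epsilon_{j+1}}\le\sqrt{\delta_j}+\frac{M\|w_{j+1}-w_j\|}{\sqrt{8M}}.\tag{11}$$

We prove by induction that $\sqrt{\epsilon_{j+1}}\le2\sqrt{\delta_j}$. For $j=0$, the bound $\|w_1-w_0\|\le D$ in (11) gives $\sqrt{\epsilon_1}\le\frac98\sqrt{\delta_0}$.

For $j\ge1$, Lemma 2.1(b) gives $\|w_{j+1}-w_j\|\le(\sqrt{\delta_j}+\sqrt{\epsilon_j})/\sqrt{2M}$. The induction hypothesis gives $\sqrt{\epsilon_j}\le2\sqrt{2\delta_j}$. Substituting both in (11),
$$\sqrt{\epsilon_{j+1}}\le\tfrac54\sqrt{\delta_j}+\tfrac14\sqrt{\epsilon_j}\le\Big(\tfrac54+\tfrac{\sqrt2}2\Big)\sqrt{\delta_j}\le2\sqrt{\delta_j}.$$
Therefore $\epsilon_j\le4\delta_{j-1}=64MD^2\,2^{-j}$ for $1\le j\le J_k$. ∎
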